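\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\cnt}[2]{\#_{#1}#2}
\newcommand{\up}[1]{{\sf up}(#1)}
\newcommand{\down}[1]{{\sf down}(#1)}
\newcommand{\ch}[1]{{\sf ch}(#1)}

\title{Frankl's Conjecture: FC-families of Three-element Sets without Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Frankl's conjecture asserts that a finite union-closed family with a
  nonempty member has an element lying in at least half of its members. An
  FC-family is a configuration whose presence guarantees this conclusion.
  Using a verified computer search, Mari\'c, \v Zivkovi\'c and Vu\v ckovi\'c
  proved that any four 3-element subsets of a 7-element set form an
  FC-family, and confirmed the smaller known configurations of sets with at
  most three elements. We give a short, self-contained proof of their
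  theorem that needs no computer. The search is replaced by a single
  discharging rule, applied to the sets \emph{missing} from the
  union-closed family. The same proof gives Pulaj's more general theorem,
  also obtained by computer, that any family of more than $n/2$
  three-element subsets of an $n$-element set is an FC-family.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a theorem rests on an exhaustive search, a proof assistant can certify
that the search is correct. It may still be unclear why the search succeeds,
and whether it is needed. In this paper we remove the search from one such
theorem, concerning Frankl's union-closed sets conjecture.

The conjecture says that if a finite family of finite sets is closed under
unions and has a nonempty member, then some element belongs to at least half
of the members. Sometimes a few small members already force this, whatever
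the rest of the family may be. Such configurations are called FC-families.
The main theorem of Mari\'c, \v Zivkovi\'c and Vu\v ckovi\'c \cite{mzv} lists
five kinds: a singleton, a 2-element set, three 3-element subsets of a
5-element set, and four 3-element subsets of a 6-element or of a 7-element
set. The first two are easy. For the others, the proof in \cite{mzv} reduces
the problem by computer to fourteen configurations, and for each of these
searches through its union-closed extensions to verify a weighted inequality.

We prove inequalities of the same kind by a local argument. It yields a
criterion with one numerical condition for each element of the configuration
(Theorem~\ref{thm:criterion}). If some element lies in three of the given
sets, the criterion is checked in a small table, printed in full. In all
remaining cases a single formula for the weights suffices.

\paragraph{Related work.}
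The cases of a singleton and of a 2-element set are classical; see Sarvate
and Renaud \cite{sarvate-renaud}. Averaging with weights is due to Poonen
\cite{poonen}, who also treated three 3-element subsets of a 4-element set.
Vaughan \cite{vaughan} proved that three 3-element sets with a common element
form an FC-family. Morris \cite{morris} settled ground sets with five and six
elements by computer-assisted case analysis, and conjectured that
$\lfloor n/2\rfloor+1$ three-element sets suffice on $n$ elements. Pulaj
\cite{pulaj} proved this conjecture, using the results just mentioned, the
theorem of \cite{mzv}, and further computations by exact integer programming.
We know of no earlier computer-free proof of the 7-element case.

Thus the FC-families obtained here are known. Our contribution is the
criterion and the proof that it provides. Besides Poonen's weights, we borrow
two ideas. First, frequencies can be read off the edges of the Boolean cube
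that leave the family, and a set outside a union-closed family covers at most
one member. Karpas \cite[Observation~2.2 and Lemma~2.8]{karpas} uses both
facts in his work on large families, a subject in which complements had
already been studied by Balla, Bollob\'as and Eccles \cite{bbe}. Second, as
in the argument of Vaughan completed by Pulaj \cite{pulaj}, we first dispose
of elements lying in three sets, and we delete sets that have many private
elements. No result of these papers is assumed below.

\paragraph{Background and notation.}
All sets and families are finite. A \emph{triple} is a 3-element set; in
examples $012$ abbreviates $\{0,1,2\}$. We write $A+x$ for $A\cup\{x\}$ and
$A-x$ for $A\setminus\{x\}$. The number of members of a family $F$ that
contain $x$ is $\cnt{x}{F}$. For a real function $w$, we put
$w(Y)=\sum_{y\in Y}w(y)$.

\paragraph{Outline.}
Section~\ref{sec:frankl} expresses the relevant weighted sum in terms of the
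missing sets. Section~\ref{sec:discharging} proves the criterion, and
Section~\ref{sec:uniform} applies it to families of triples. The main theorem
is deduced in Section~\ref{sec:fc}, and Section~\ref{sec:conclusions}
concludes.

\section{Frankl's Families}
\label{sec:frankl}

\subsection{Union-Closed Families and FC-families}

\begin{definition}
  A family $F$ is \emph{union-closed} if $A\cup B\in F$ for all $A,B\in F$.
  A family $G$ is an \emph{FC-family} if for every union-closed
  $F\supseteq G$ there is $x\in\bigcup G$ with $2\cdot\cnt{x}{F}\ge|F|$.
\end{definition}

In \cite{mzv} the element $x$ need only lie in $\bigcup F$, so an FC-family
in our sense is also one in theirs. Clearly, a family that contains an
FC-family is an FC-family.

\subsection{Shares and Charges}

\begin{definition}
  Let $F$ be a family, let $X\subseteq\bigcup F$ be nonempty, and let $w$ be
  a positive function on $X$. The \emph{share} of $F$ is
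  \[
    \bar w(F)=\sum_{x\in X}w(x)\,\bigl(2\cdot\cnt{x}{F}-|F|\bigr).
  \]
  A \emph{hole} is a subset of $\bigcup F$ that is not a member of $F$. For
  a hole $C$, let
  \[
    \up{C}=\{x\in X: C+x\in F\},\qquad \down{C}=\{x\in X: C-x\in F\}.
  \]
  The \emph{charge} of $C$ is $\ch{C}=w(\up{C})-w(\down{C})$.
\end{definition}

Since $C\notin F$, the set $\up{C}$ is disjoint from $C$, and
$\down{C}\subseteq C$. If $\bar w(F)\ge0$, then $2\cdot\cnt{x}{F}\ge|F|$ for
some $x\in X$. So our aim is to show that the share is nonnegative.

\begin{lemma}
  \label{lemma:charge}
  The share of $F$ is the sum of the charges of all holes.
\end{lemma}
\begin{proof}
  Fix $x\in X$ and split the subsets of $\bigcup F$ into pairs $B$, $B+x$
  with $x\notin B$. The number $2\cdot\cnt{x}{F}-|F|$ counts the members
  containing $x$ minus the members avoiding $x$. A pair consisting of two
  members or of two holes contributes $0$ to it. Any other pair has exactly
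  one hole $C$, and contributes $1$ if $x\in\up{C}$ and $-1$ if
  $x\in\down{C}$. Multiply by $w(x)$ and sum over $x$. \qed
\end{proof}

\begin{example}
  Let $F=\{\emptyset,012\}$, with all three weights equal to $1$. Each
  1-element hole has charge $-1$, each 2-element hole has charge $1$, and
  the share is $0$. The negative charges can be cancelled by moving charge
  one level down. We shall do the same in general.
\end{example}

\section{Discharging}
\label{sec:discharging}

In this section $G$ is a nonempty family of triples and $X=\bigcup G$. We fix
a \emph{balanced weight function} $w$ on $X$, meaning that
$0<w(x)\le 2w(y)$ for all $x,y\in X$.

\subsection{Stars}

\begin{definition}
  A \emph{star of $x\in X$} is a pair $S=(z;Y)$, consisting of a
  \emph{centre} $z$ and a nonempty set $Y$ of \emph{leaves}, such that
  $\{x,y,z\}\in G$ for every $y\in Y$. Its vertex set is $V(S)=Y+z$; note
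  that $x\notin V(S)$ and $z\notin Y$. Stars are \emph{disjoint} if their
  vertex sets are. With $a=w(z)$, $b=w(Y)$ and $k=|Y|$, the \emph{value} of
  $S$ is
  \[
    c(S)=\min\Bigl\{a,\ \frac{ka+b}{k+2}\Bigr\}.
  \]
\end{definition}

\begin{example}
  \label{ex:edge}
  A triple $\{x,y,z\}\in G$ gives a star $(z;y)$ of $x$ with one leaf. As
  $w$ is balanced, its value is $(w(y)+w(z))/3$.
\end{example}

We view $S$ as the graph joining the centre to each leaf, and let $d_S(v)$ be
the total weight of the neighbours of $v$ in it. Thus $d_S(z)=b$, and
$d_S(y)=a$ for each leaf $y$. The next lemma fixes the amounts of charge to
be moved.

\begin{lemma}
  \label{lemma:star}
  For every star $S$ there are numbers $t_S(v)\ge0$, $v\in V(S)$, whose sum
  is at least $c(S)$, such that for all $v\in V(S)$
  \[
    \text{\rm(a) } t_S(v)\le w(v),\qquad
    \text{\rm(b) } t_S(v)\le d_S(v)-c(S),\qquad
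    \text{\rm(c) } t_S(v)\le d_S(v)/2.
  \]
\end{lemma}
\begin{proof}
  Let $c=c(S)$. Since $w$ is balanced, $ka\le2b$, so
  \[
    \frac a2\le\frac{3ka}{2(k+2)}\le\frac{ka+b}{k+2}\le\frac{3b}{k+2}\le b.
  \]
  Hence $a/2\le c\le\min\{a,b\}$. Put $t_S(v)=\min\{c,\,d_S(v)-c\}$. These
  numbers are nonnegative and satisfy (b) and (c). For the centre,
  $t_S(z)\le c\le w(z)$, and for a leaf, $t_S(y)=a-c\le a/2\le w(y)$. This
  gives (a). Finally, either $t_S(z)=c$, or the sum of the numbers is
  $(b-c)+k(a-c)$, which is at least $c$ because $ka+b\ge(k+2)c$. \qed
\end{proof}

\subsection{A Criterion for FC-families}

\begin{theorem}
  \label{thm:criterion}
  Let $G$ be a nonempty family of triples and $w$ a balanced weight function
  on $X=\bigcup G$. Suppose that each $x\in X$ has a collection
  $\mathcal S_x$ of pairwise disjoint stars with
  \[
    \sum_{S\in\mathcal S_x}c(S)\ge w(x).
  \]
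  Then $\bar w(F)\ge0$ for every union-closed $F\supseteq G$. In particular,
  $G$ is an FC-family.
\end{theorem}
\begin{proof}
  Move charge between the holes of $F$ according to the following rule.
  \begin{quote}
    Let $A\in F$ and $x\in X\setminus A$, let $S\in\mathcal S_x$ satisfy
    $V(S)\cap A=\emptyset$, and let $y\in V(S)$. If $A+x$ and $A+x+y$ are
    both holes, then $A+x+y$ pays $t_S(y)$ to $A+x$.
  \end{quote}
  The stars in $\mathcal S_x$ are disjoint, so $x$ and $y$ determine $S$. We
  call this the payment $(A,x,y)$, made \emph{through} $S$. Payments preserve
  the total charge. By Lemma~\ref{lemma:charge}, it is enough to show that
  every hole $C$ ends with nonnegative charge.

  \smallskip\noindent
  \emph{Case 1: $\down{C}\ne\emptyset$.}
  Take $x\in\down{C}$ and let $A=C-x\in F$. No member $B\subseteq C$ of $F$
  contains $x$, since otherwise $C=A\cup B\in F$. In particular
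  $\down{C}=\{x\}$, so
  \[
    \ch{C}=w(\up{C})-w(x).
  \]
  Suppose that $C$ makes a payment $(A',x',y)$, so that $C=A'+x'+y$. We have
  just seen that $x\notin A'$. Also $x\ne y$, because $C-y=A'+x'$ is a hole.
  Therefore $x'=x$ and $A'=A-y$, and the payment is made through a star
  $S\in\mathcal S_x$ with $V(S)\cap A=\{y\}$. So $C$ pays only through stars
  in $\mathcal S_x$, and at most once through each.

  For $S\in\mathcal S_x$, let $g(S)$ be $w(\up{C}\cap V(S))$, plus the
  payments $(A,x,y)$ with $y\in V(S)$ that $C$ receives, minus what $C$ pays
  through $S$. We claim that $g(S)\ge c(S)$.
  \begin{itemize}
  \item Suppose that $V(S)\cap A=\emptyset$. Then $C$ pays nothing through
    $S$. For each $y\in V(S)$, either $y\in\up{C}$, or $C+y$ is a hole and
    pays $t_S(y)$ to $C$. By (a), $g(S)\ge\sum_{y\in V(S)}t_S(y)\ge c(S)$.
  \item Otherwise take $y\in V(S)\cap A$. Then $C$ pays at most $t_S(y)$
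    through $S$. For each neighbour $z$ of $y$ in $S$ we have
    $C+z=A\cup\{x,y,z\}\in F$, so $z\in\up{C}$. By (b),
    $g(S)\ge d_S(y)-t_S(y)\ge c(S)$.
  \end{itemize}
  As the stars are disjoint, the final charge of $C$ is at least
  $\sum_{S\in\mathcal S_x}g(S)-w(x)\ge0$.

  \smallskip\noindent
  \emph{Case 2: $\down{C}=\emptyset$.}
  Now $\ch{C}=w(\up{C})\ge0$. Suppose that $C$ makes a payment $(A,x,y)$,
  through a star $S$. For each neighbour $z$ of $y$ in $S$ we again have
  $C+z=A\cup\{x,y,z\}\in F$. Hence $d_S(y)\le\ch{C}$, and by (c) the payment
  is at most $\ch{C}/2$.

  It remains to see that $C$ makes at most two payments. If it makes
  $(A,x,y)$ and $(A',x',y')$, then
  \[
    C\setminus\bigl(\{x,y\}\cap\{x',y'\}\bigr)=A\cup A'\in F.
  \]
  Since $C\notin F$ and $\down{C}=\emptyset$, the intersection has two
  elements. So the only possible payments are $(A,x,y)$ and $(A,y,x)$. \qed
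\end{proof}

\section{Uniform Families of Triples}
\label{sec:uniform}

We apply the criterion twice. The first application reproves a theorem of
Vaughan \cite{vaughan}.

\begin{lemma}
  \label{lemma:common}
  Three distinct triples with a common element form an FC-family.
\end{lemma}
\begin{proof}
  Call the common element $0$. Removing it from the triples leaves a graph
  with three edges. This graph is a triangle, a star, a path, a two-edge path
  with a disjoint edge, or a matching. Table~\ref{table:stars} lists these
  possibilities in the same order. It gives a balanced weight function for
  each, and for every element $x$ it gives disjoint stars of total value at
  least $w(x)$. (No fraction in the table exceeds the weight of the
  corresponding centre, so each is the value of its star.)
  Theorem~\ref{thm:criterion} applies. \qed
\end{proof}

\begin{table}[!t]
  \centering
  \begin{footnotesize}
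  \renewcommand{\arraystretch}{1.3}
  \setlength{\tabcolsep}{4pt}
  \begin{tabular}{l|l|l|c}
    $G$ and $(w(0),w(1),\ldots)$ & $x$: stars of $x$ & total value & $w(x)$\\
    \hline
    $012,\ 013,\ 023$ & 0: $(1;2,3)$\quad 1: $(0;2,3)$
      & $\frac{2+2}{4}=1$ & 1\\
    $(1,1,1,1)$ & 2: $(0;1,3)$\quad 3: $(0;1,2)$
      & $\frac{2+2}{4}=1$ & 1\\
    \hline
    $012,\ 013,\ 014$ & 0: $(1;2,3,4)$\quad 1: $(0;2,3,4)$
      & $\frac{9+6}{5}=3$ & 3\\
    $(3,3,2,2,2)$ & 2, 3, 4: $(0;1)$
      & $\frac{3+3}{3}=2$ & 2\\
    \hline
    $012,\ 013,\ 024$ & 0: $(1;3),\ (2;4)$
      & $2\cdot\frac{7+5}{3}=8$ & 8\\
    $(8,7,7,5,5)$ & 1: $(0;2,3)$\quad 2: $(0;1,4)$
      & $\frac{16+12}{4}=7$ & 7\\
    & 3: $(0;1)$\quad 4: $(0;2)$
      & $\frac{8+7}{3}=5$ & 5\\
    \hline
    $012,\ 013,\ 045$ & 0: $(1;2,3),\ (4;5)$
      & $\frac{18+14}{4}+\frac{6+6}{3}=12$ & 12\\
    $(12,9,7,7,6,6)$ & 1: $(0;2,3)$
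      & $\frac{24+14}{4}=9.5$ & 9\\
    & 2, 3: $(0;1)$
      & $\frac{12+9}{3}=7$ & 7\\
    & 4: $(0;5)$\quad 5: $(0;4)$
      & $\frac{12+6}{3}=6$ & 6\\
    \hline
    $012,\ 034,\ 056$ & 0: $(1;2),\ (3;4),\ (5;6)$
      & $3\cdot\frac{3+3}{3}=6$ & 6\\
    $(6,3,3,3,3,3,3)$ & $x\ne0$: $(0;y)$, where $0xy\in G$
      & $\frac{6+3}{3}=3$ & 3
  \end{tabular}
  \end{footnotesize}
  \medskip
  \caption{Three triples through $0$. The first two weight functions are
    those of Poonen \cite{poonen} and Morris \cite{morris}.}
  \label{table:stars}
\end{table}

The second application involves no list of configurations.

\begin{definition}
  A family $G$ of triples is \emph{dense} if $|\bigcup G|<2|G|$. It is
  \emph{minimal dense} if, in addition, no proper subfamily is dense.
\end{definition}

Note that the empty family is not dense.

\begin{lemma}
  \label{lemma:two}
  A minimal dense family $G$ in which every element lies in at most two
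  triples is an FC-family.
\end{lemma}
\begin{proof}
  Deleting $j\ge1$ triples from $G$ removes fewer than $2j$ elements from its
  union, since otherwise the remaining family would be dense. Taking $j=1$
  and $j=2$, we obtain:
  \begin{enumerate}
  \item[(i)] each triple has at most one element that lies in no other triple;
  \item[(ii)] the union of two triples has at most three elements that lie in
    no further triple.
  \end{enumerate}
  The \emph{degree} of an element is the number of triples containing it.
  Call two distinct elements \emph{twins} if they lie together in two
  triples. Twins then lie in exactly the same triples. Give weight $3$ to
  each element that has a twin, and give every other element twice its degree
  as weight. All weights belong to $\{2,3,4\}$, so $w$ is balanced. We check
  the condition of Theorem~\ref{thm:criterion} at an element $x$.

  Suppose that $x$ has a twin $z$, their triples being $\{x,z,y\}$ and
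  $\{x,z,y'\}$. Neither $y$ nor $y'$ has a twin: it would have to be $x$ or
  $z$, but each of $y,y'$ misses one of these two triples. By (ii), at least
  one of $y,y'$ has degree $2$, so $w(y)+w(y')\ge6$. The star $(z;y,y')$
  therefore has value $3=w(x)$.

  Suppose that $x$ has no twin, and let $\{x,y,z\}\in G$. If one of $y,z$ has
  a twin, then they are twins of each other and $w(y)+w(z)=6$. Otherwise one
  of them has weight $4$ by (i), and again $w(y)+w(z)\ge6$. By
  Example~\ref{ex:edge}, the star $(z;y)$ has value at least $2$. Take one
  such star for each triple containing $x$. These stars are disjoint because
  $x$ has no twin. Their total value is at least twice the degree of $x$,
  which is $w(x)$. \qed
\end{proof}

\section{FC-families Obtained}
\label{sec:fc}

The two lemmas together give the following statement, first proved by Pulaj
\cite{pulaj}.

\begin{theorem}
  \label{thm:dense}
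  Every family of more than $n/2$ triples contained in an $n$-element set is
  an FC-family.
\end{theorem}
\begin{proof}
  Such a family is dense, so it has a minimal dense subfamily $G$. If some
  element lies in three triples of $G$, apply Lemma~\ref{lemma:common}.
  Otherwise apply Lemma~\ref{lemma:two}. \qed
\end{proof}

The main theorem of \cite{mzv} now follows.

\begin{theorem}
  \label{thm:main}
  A family is an FC-family whenever it contains one of the following:
  \begin{enumerate}
  \item a 1-element set;
  \item a 2-element set;
  \item three distinct 3-element subsets of a 5-element set;
  \item four distinct 3-element subsets of a 6-element set;
  \item four distinct 3-element subsets of a 7-element set.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $F$ be union-closed and $T\in F$. The map $A\mapsto A\cup T$ is an
  injection from the members disjoint from $T$ to the members containing $T$.
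  For $T=\{a\}$ this gives $2\cdot\cnt{a}{F}\ge|F|$. For $T=\{a,b\}$ it gives
  $\cnt{a}{F}+\cnt{b}{F}-|F|\ge0$, because the left side is the number of
  members containing $T$ minus the number of members disjoint from $T$. This
  proves cases 1 and 2.

  Cases 3, 4 and 5 are instances of Theorem~\ref{thm:dense}, since $3>5/2$,
  $4>6/2$ and $4>7/2$. \qed
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusions}

We have proved the main theorem of \cite{mzv}, and its extension in
\cite{pulaj}, without enumerating union-closed extensions. The proof consists
of one discharging rule with two cases, the arithmetic in
Table~\ref{table:stars}, and one choice of weights for all other minimal
dense families. Charge moves only between holes that differ in one element,
which explains why the size of the ground set causes no difficulty.

Theorem~\ref{thm:criterion} is a sufficient condition, and we do not claim
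that it detects every FC-family of triples. It would be interesting to know
how close it comes. Lemma~\ref{lemma:charge} makes no assumption on the sizes
of the sets, so one may also ask whether moving charge across several levels
can replace the computations for 4-element sets in \cite{pulaj-wood}.

\begin{thebibliography}{9}

\bibitem{bbe}
Balla, I., Bollob\'as, B., Eccles, T.: Union-closed families of sets.
J. Combin. Theory Ser. A 120, 531--544 (2013)

\bibitem{karpas}
Karpas, I.: Two results on union-closed families. arXiv:1708.01434 (2017)

\bibitem{mzv}
Mari\'c, F., \v Zivkovi\'c, M., Vu\v ckovi\'c, B.: Formalizing Frankl's
conjecture: FC-families. arXiv:1207.3604 (2012)

\bibitem{morris}
Morris, R.: FC-families and improved bounds for Frankl's conjecture.
European J. Combin. 27, 269--282 (2006)

\bibitem{poonen}
Poonen, B.: Union-closed families.
J. Combin. Theory Ser. A 59, 253--268 (1992)

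\bibitem{pulaj}
Pulaj, J.: Characterizing 3-sets in union-closed families.
arXiv:1903.02317 (2019)

\bibitem{pulaj-wood}
Pulaj, J., Wood, K.: Local configurations in union-closed families.
arXiv:2301.01331 (2023)

\bibitem{sarvate-renaud}
Sarvate, D.G., Renaud, J.-C.: On the union-closed sets conjecture.
Ars Combin. 27 (1989)

\bibitem{vaughan}
Vaughan, T.P.: Three-sets in a union-closed family.
J. Combin. Math. Combin. Comput. 49 (2004)

\end{thebibliography}

\end{document}
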